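# Learning Configurations for Multi-Objective Optimization without Counting Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted sum method reduces a problem with $d$ objectives to single-objective problems, and a portfolio of $k$ weight vectors can be tuned on sampled instances. Chen, Yao and Yin (2025) bound the sample complexity of this task by counting the pieces on which the output is constant. Their smoothed bounds cover two objectives, and they conjecture that $\tilde O(kd/\varepsilon^2)$ samples suffice in general. We prove this conjecture for all four algorithm families in their smoothed analysis, with a matching lower bound for local search. We then remove the piecewise assumption from their PAC-learning theorem. Under unimodal noise on the objective coefficients, the Pareto volume of *every* solver can be learned to ratio $1-(1-1/k)^k$ from $\tilde O(kd/\varepsilon+1/\varepsilon^2)$ samples, even when uniform convergence fails. The term $kd/\varepsilon$ is necessary, and no finite budget of black-box solver calls guarantees a better ratio.

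## 1. Introduction

When objectives conflict, a user usually wants several solutions with different trade-offs. A common way to get them is to run a single-objective solver on

$$\max_x\ \sum_{j=1}^d\rho_j\,c_j(x)$$

for $k$ weight vectors $\rho$. Good weights depend on the application, so they are chosen using past instances. We ask how many instances are needed.

Chen et al. (2025) study this question within data-driven algorithm design (Gupta & Roughgarden, 2017). Suppose that there is one real parameter and that the output has $t$ constant pieces. For $m$ smoothed instances, their Theorem 3.3 bounds the generalization error by

$$O\Big(\sqrt{(k\log\mathbb E[t]+k\log m+\log(1/\delta))/m}\Big).$$

Given an oracle that lists the pieces, their Theorem 3.6 learns the Pareto volume to ratio $1-1/e$ from $O((k\log t+\log(1/\delta))/\varepsilon^2)$ samples.

Both theorems require a piece count, which is hard to obtain and may be exponential. Chen et al. therefore leave three cases open: more than two objectives, Markov decision processes (MDPs) with continuous features, and branch-and-bound. We settle the first case. For the other two we obtain PAC-learning guarantees from a theorem that holds for all solvers.

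### 1.1. Main results

**Uniform convergence for any number of objectives.** We replace the piece count by the probability that the output changes inside a small cell (Theorem 3.2). For one parameter this recovers the bound above without the term $k\log m$. For general $d$ it proves the conjectured bound for local search, simulated annealing, linear programs and tabular MDPs, in the original noise models.

**Learning without piecewise structure.** Put $\alpha_k=1-(1-1/k)^k>1-1/e$. Theorem 4.2 learns the Pareto volume to ratio $\alpha_k$ for an arbitrary solver, using only solver calls. The benchmark is the best portfolio over the whole simplex.

The main idea is that noise makes a portfolio insensitive to a *common* shift of its $k$ weights. Shifting the weights *independently* then loses at most the factor $\alpha_k$. Greedy selection incurs the same loss, and we show that it is paid only once.

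**Lower bounds.** The ratio $\alpha_k$ is optimal for black-box learners for every $k\ge2$, with no complexity assumption (Theorem 4.4). We also show that $\Omega(kd\log\kappa/\varepsilon)$ samples are needed at this ratio, and that $\Omega(kd\log\kappa/\varepsilon^2)$ are needed at ratio one. Here $\kappa$ bounds the noise density.

*Table 1. Smoothed sample complexity, up to logarithmic factors. The first three rows concern uniform convergence. The last concerns learning the Pareto volume to ratio $\alpha_k$. $T$ is the number of iterations.*

| Algorithm | Chen et al., $d=2$ | Chen et al., $d\ge3$ | This paper, all $d$ |
|---|---|---|---|
| Local search | $k/\varepsilon^2$ | $kdT/\varepsilon^2$ | $kd/\varepsilon^2$, tight |
| Simulated annealing | $k/\varepsilon^2$, no revisits | $kdT/\varepsilon^2$ | $kd/\varepsilon^2$, revisits allowed |
| Linear programs, tabular MDPs | $k/\varepsilon^2$ | polynomial in problem size | $kd/\varepsilon^2$ |
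| Arbitrary solver | none | none | $kd/\varepsilon+1/\varepsilon^2$ |

### 1.2. Organization

Section 2 fixes the model, and Section 3 states the general theorems. Sections 4–6 treat arbitrary solvers, local search and linear programming. Section 7 lists open questions. Appendix A credits earlier work, Appendix B collects standard tools, and Appendix C contains the proofs.

## 2. Notations and Problem Formulation

**Notations.** Let $d\ge2$ and $\Delta=\{\rho\in\mathbb R^d_{\ge0}:\sum_j\rho_j=1\}$. We write $\mathbf 1$ for the all-ones vector and $e_j$ for the unit vectors. A real random variable is *$\kappa$-bounded* if it has a density at most $\kappa$, where $\kappa\ge1$. We take $\varepsilon,\delta\in(0,1/2]$, and we assume that all maps, events and suprema below are measurable.

**Problem formulation.** On instance $I$ with parameter $\rho\in\mathcal P$, the algorithm outputs an objective vector $\mathcal A(\rho,I)\in\mathbb R^d$. Unless stated otherwise, $\mathcal P=\Delta$. A portfolio is a tuple $P=(\rho_1,\dots,\rho_k)$. Its performance $u(P,I)\in[0,1]$ is a function of $I$ and of the multiset of the $k$ outputs. The main example is the *Pareto volume* in the unit box,

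$$u(P,I)=\operatorname{vol}\{z\in[0,1]^d:\ z\le\mathcal A(\rho_i,I)\text{ for some }i\}.$$

An instance is generated by drawing a *smoothed instance* $\tilde I$ from an arbitrary distribution and then drawing the noise that $\tilde I$ prescribes. Random seeds of the algorithm are part of $\tilde I$.

Let $U(P)=\mathbb E\,u(P,I)$, let $\hat U(P)$ be the average over $m$ independent instances, and let $\mathrm{OPT}=\sup_PU(P)$. The *sample complexity of uniform convergence* is the number of samples needed for $\sup_P|\hat U(P)-U(P)|\le\varepsilon$ to hold with probability $1-\delta$. A learner *$(\alpha,\varepsilon,\delta)$-PAC-learns* if its output satisfies $U(P)\ge\alpha\,\mathrm{OPT}-\varepsilon$ with probability at least $1-\delta$.

## 3. General Framework for Sample Complexity

### 3.1. Uniform convergence

An instance $I$ *splits* a set $X\subseteq\mathcal P$ if $\mathcal A(\cdot,I)$ is not constant on $X$.

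**Definition 3.1 (Stability).** Let $L\ge2$ and $q\ge1$. The algorithm is *$(L,q)$-stable* if, for every $\theta\in(0,1]$, the space $\mathcal P$ can be covered by at most $(L/\theta)^q$ cells, each of which is split with probability at most $\theta$.

**Theorem 3.2.** *If $\mathcal A$ is $(L,q)$-stable, then with probability at least $1-\delta$,*

$$\sup_P|\hat U(P)-U(P)|=O\left(\sqrt{\frac{kq\log L+k(q-1)\log k+\log(1/\delta)}{m}}\right).$$

The next lemma gives three ways to verify stability.

**Lemma 3.3.** *Let $\Gamma\ge1$.*

*(a) If $\mathcal P\subseteq\mathbb R$ and $\mathcal A(\cdot,I)$ has $t(I)$ constant intervals, with $\mathbb E[t]<\infty$, then $\mathcal A$ is $(2\mathbb E[t],1)$-stable.*

*(b) If every $\ell_1$-ball in $\Delta$ of radius $w$ is split with probability at most $\Gamma w$, then $\mathcal A$ is $(5\Gamma,d-1)$-stable.*

*(c) Suppose that for every $\theta\in(0,1]$ and every $\tilde I$ there are at most $(\Gamma/\theta)^2$ affine functions with the following property: each subset of $\Delta$ on which they all have constant sign in $\{-,0,+\}$ is split with probability at most $\theta$, given $\tilde I$. Then $\mathcal A$ is $(2d\Gamma,O(d))$-stable.*

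Part (a) gives error $O(\sqrt{(k\log(2\mathbb E[t])+\log(1/\delta))/m})$. This contains Theorem 3.2 of Chen et al. and sharpens their Theorem 3.3.

### 3.2. Learning the Pareto volume

Learning requires much less than stability. For $v\in\Delta$ and $\eta\in(0,1/2]$, define the shifted portfolio

$$P^{\eta,v}=\big((1-\eta)\rho_i+\eta v\big)_{i=1}^k.$$

**Definition 3.4 (Shift tolerance).** For $\Lambda\ge1$, the problem is *$\Lambda$-shift-tolerant* if $U(P^{\eta,v})\ge U(P)-\Lambda\eta$ for all $P,\eta,v$.

This condition concerns only expected performance, and all $k$ weights move towards the same point. The hypothesis of Lemma 3.3(b) implies it with $\Lambda=2k\Gamma$, since each weight moves by at most $2\eta$.

**Theorem 3.5.** *Let $u$ be the Pareto volume, and let the problem be $\Lambda$-shift-tolerant. There are learners that know $\Lambda$, only evaluate $\mathcal A$ on sampled instances, and $(\alpha_k,\varepsilon,\delta)$-PAC-learn with the following resources.*

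*(a) The first uses*

$$m=O\left(\frac{kd\log(\Lambda/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)$$

*samples and $mk(\Lambda/\varepsilon)^{O(d)}\log(1/\delta)$ evaluations. Its running time is polynomial for fixed $d$.*

*(b) For $k\ge2$, the second uses*

$$O\left(\frac{kd\log(kd\Lambda/\varepsilon)}{\varepsilon}+\frac{\log(1/(\varepsilon\delta))}{\varepsilon^2}\right)$$

*samples and a finite number of evaluations depending only on $k,d,\Lambda,\varepsilon,\delta$. Its running time is exponential in $kd$.*

The first learner runs greedy selection on random pools of weights. The second uses the fact that a rounded version of the Pareto volume gives an exp-concave loss.

## 4. Applications to Arbitrary Solvers

### 4.1. A guarantee for every solver

An instance is a pair $(\omega,C)$. The side information $\omega$, such as constraints and random seeds, is fixed by $\tilde I$. The columns of $C\in\mathbb R^{N\times d}$ are the objectives.

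A *solver* is any map $x(\omega,c)\in\mathbb R^N$ with $\|x\|_1\le B$, where $B\ge1$. It sees the objectives only through their weighted sum, and

$$\mathcal A(\rho,(\omega,C))=o(\omega)+C^{\mathsf T}x(\omega,C\rho).$$

The offset $o(\omega)$ sets the reference point of the Pareto volume. We assume nothing about the solver's optimality, continuity or running time.

Given $\tilde I$, the entries of $C$ are independent and *$\kappa$-regular*. This means that each has a unimodal $\kappa$-bounded density with a mode in $[-1,1]$, and $\mathbb E|C_{ij}|\le2$. Gaussian, Laplace and uniform noise of scale $1/\kappa$ around a point of $[-1,1]$ all qualify.

**Lemma 4.1.** *For every solver, the Pareto volume is $13Nd^2B\kappa$-shift-tolerant.*

Together with Theorem 3.5, this gives our main learning result.

**Theorem 4.2.** *Let $k\ge2$ and $\ell=\log(kdNB\kappa/\varepsilon)$. For every solver and every distribution of $\kappa$-regular instances, the Pareto volume can be $(\alpha_k,\varepsilon,\delta)$-PAC-learned through solver calls from*

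$$O\left(\frac{kd\,\ell}{\varepsilon}+\frac{\log(1/(\varepsilon\delta))}{\varepsilon^2}\right)$$

*samples. For every $k\ge1$, $O((kd\,\ell+\log(1/\delta))/\varepsilon^2)$ samples suffice for a learner that runs in polynomial time when $d$ is fixed.*

Two special cases address questions of Chen et al.

- **Branch-and-bound.** Let $x$ be the solution returned for an integer program, under any branching, cutting and stopping rules. The constraints need no noise.
- **MDPs with continuous features.** Let the rewards be $R_j(s,a)=\langle Ce_j,\phi(s,a)\rangle$ with $\|\phi\|_1\le1$, and let the discount factor be $\gamma$. Take $x$ to be the discounted feature expectation of the policy returned by any planner. Then $B=1/(1-\gamma)$.

### 4.2. Lower bounds

Theorem 4.2 cannot be derived from uniform convergence over $\Delta^k$.

**Proposition 4.3.** *Let $k=1$ and $d=N=B=\kappa=2$. For every $m$ there are a solver and a smoothed instance for which $\sup_P|\hat U(P)-U(P)|\ge1/3$ with probability at least $0.9$.*

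The ratio in Theorem 4.2 is optimal for learners that access the solver only through calls.

**Theorem 4.4.** *Let $k,d\ge2$, $N=B=2$ and $\kappa\ge4k/\varepsilon$. There is a smoothed instance with uniform noise that has the following property. For every finite $W$ and every learner making at most $W$ solver calls, some solver has $\mathrm{OPT}\ge1-\varepsilon$, while the learner's output has $U(P)\le\alpha_k+\varepsilon$ with probability at least $1-\varepsilon$. The learner may use unlimited samples and computation.*

The next bounds hold even if the learner knows the solver.

**Theorem 4.5.** *There is an absolute constant $c_0$ such that the following holds whenever $\kappa\ge(kd)^{c_0}$ and $\varepsilon\le1/8$. For some solver with $N=d$ and $B=2$, a learner of the Pareto volume that works for all $\kappa$-regular distributions needs*

*(i) $\Omega(kd\log\kappa/\varepsilon^2)$ samples to $(1,\varepsilon,1/2)$-PAC-learn;*

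*(ii) $\Omega(kd\log\kappa/\varepsilon)$ samples to $(1/2,\varepsilon,1/2)$-PAC-learn.*

For these $N$ and $B$, the first bound of Theorem 4.2 is thus optimal up to a constant factor when $\delta$ is constant and $kd\ge1/\varepsilon$.

## 5. Applications to Local Search

Each state $S$ has values $c_1(S),\dots,c_d(S)\in[-1,1]$. Given $\tilde I$, all values are independent and $\kappa$-bounded; unimodality is not required. We maximize $c_\rho(S)=\sum_j\rho_jc_j(S)$. Up to an affine change of costs, this is the model of Chen et al.

A *comparison search of size $R$* adaptively inspects at most $R$ states and outputs the value vector of one of them. It accesses values only through the signs of $c_\rho(S)-c_\rho(S')-b$. Here $S\ne S'$ are inspected states, and $b$ belongs to a set of at most $R$ thresholds fixed by $\tilde I$.

Local search with $T$ iterations and at most $n$ neighbors per state has size $nT+1$. Simulated annealing has size $T+1$: its thresholds are $\tau_i\ln\xi_i$, where $\tau_i$ is the temperature and $\xi_i$ is the uniform seed of step $i$. We do not need the assumption of Chen et al. that annealing never revisits a state.

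**Theorem 5.1.** *A comparison search of size $R$ satisfies the hypothesis of Lemma 3.3(b) with $\Gamma=4R^3\kappa d$. Hence, for any performance metric, the sample complexity of uniform convergence is*

$$O\big((kd\log(kdR\kappa)+\log(1/\delta))/\varepsilon^2\big).$$

The proof follows only the trajectory at the center of a ball, so the number of possible trajectories never enters.

**Theorem 5.2.** *Both bounds of Theorem 4.5 also hold for local search with $n=3$ and $T=O(d\log\kappa)$, where the metric is the Pareto volume of the doubled value vectors.*

Uniform convergence implies learning at ratio one. Theorem 5.1 is therefore tight up to a constant factor in this regime, for constant $\delta$.

## 6. Applications to Linear Programming

### 6.1. General LP

Let $Q=\{x\in\mathbb R^n:\tilde Ax\le\tilde b\}$. The pair $(\tilde A,\tilde b)$ arises by adding independent $\mathcal N(0,\kappa^{-2})$ noise to a pair $(A,b)$ whose $r$ rows have norm at most one. The objective matrix $C\in\mathbb R^{n\times d}$ is fixed by $\tilde I$ and is otherwise arbitrary.

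The algorithm maximizes $\langle C\rho,x\rangle$ over $Q$ and outputs $C^{\mathsf T}x$. Its tie-breaking depends only on this scalarized program. If $Q$ is empty or one of the $d$ objectives is unbounded, it outputs a fixed vector.

For all fixed $c,c'$, let $t$ bound the expected number of vertices that are the unique optimum of some objective in the segment $[c,c']$. The two-dimensional shadow bound (Spielman & Teng, 2004, in the form of Theorem 6.2 of Chen et al., 2025) gives $t=\mathrm{poly}(n,r,\kappa)$. No higher-dimensional shadow bound is needed.

**Theorem 6.1.** *For smoothed linear programs with $d$ objectives, the sample complexity of uniform convergence is $O((kd\log(kdnr\kappa t)+\log(1/\delta))/\varepsilon^2)$.*

### 6.2. Markov decision processes

Consider finite state and action sets $\mathsf S,\mathsf A$ and a discount factor $\gamma$. The transitions are fixed by $\tilde I$. The rewards $R_j(s,a)\in[-1,1]$ are independent and $\kappa$-bounded. The algorithm outputs the $d$ returns of an optimal policy for $R_\rho=\sum_j\rho_jR_j$.

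**Theorem 6.2.** *The hypothesis of Lemma 3.3(b) holds with $\Gamma=4|\mathsf S||\mathsf A|\kappa d/(1-\gamma)$. Hence the sample complexity of uniform convergence is $O((kd\log(k\Gamma)+\log(1/\delta))/\varepsilon^2)$.*

Theorems 5.1, 6.1 and 6.2 together prove the conjecture in Section 8 of Chen et al.

## 7. Conclusion

Under smoothing, the weights of any solver can be learned without a piece count, at the optimal black-box ratio. Several questions remain.

- Can the rate $kd/\varepsilon$ be attained in time polynomial in $k$, and can the additive $\varepsilon^{-2}$ term be removed?
- Does Theorem 4.2 hold for any natural class of noise beyond unimodal densities?
- Are our bounds tight for linear programs and tabular MDPs?
- Does specific branch-and-bound code admit uniform convergence with logarithmic dependence on the problem size? We prove only learnability.

## A. Related Work

**Data-driven algorithm design.** The closest work is Chen et al. (2025), from which we take the problem and the noise models of Sections 5 and 6. Balcan et al. (2021) study portfolios under piecewise structure. Le et al. (2026) and Nguyen & Nguyen (2026) give multi-parameter bounds in terms of worst-case algebraic complexity. Sharma (2026, Appendix E.7) gives a bound for one scalar parameter in terms of the expected number of pieces, again with a $\log m$ term.

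**Dispersion and bracketing.** The hypothesis of Lemma 3.3(b) is a probabilistic form of dispersion, which Balcan et al. (2018) already show implies generalization. Obtaining brackets from such local continuity is classical (Andrews, 1994), and Haghtalab et al. (2020) use brackets in smoothed learning. Our contribution here is the portfolio bound and the verification of stability for $d$ objectives. The MDP argument adapts the winner-gap method of Beier & Vöcking (2004). Lemma C.1 is the random-sampling construction of Clarkson (1987), reproved to track the dimension.

**Learning by perturbation.** Parmentier (2021) and Aubin-Frankowski et al. (2024) smooth a piecewise-constant risk by perturbing policies built on a linear optimization oracle. Lemma 4.1 instead uses a change of variables in the noise of the instance. This is why it applies to arbitrary solvers.

**Submodular maximization.** Our first learner is the stochastic greedy algorithm of Mirzasoleiman et al. (2015), run on a continuum. The factor $\alpha_k$ is the familiar correlation gap (Agrawal et al., 2010). Our second learner combines concave rounding for coverage (Dughmi et al., 2011; see also Karimi et al., 2017) with exponential weights for exp-concave losses (Cesa-Bianchi & Lugosi, 2006).

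## B. Preliminaries

**Pareto volume.** As a function of a finite set of parameters, the Pareto volume is the measure of a union. It is therefore monotone and submodular. For $k$ points it can be computed in time $(k+1)^{O(d)}$.

If every output moves by at most $\beta$ in $\ell_\infty$, the volume changes by at most $d\beta$. Indeed, translate a downward-closed set by $\beta$ along one axis. Each section in that direction of its intersection with the unit box grows by at most $\beta$.

**Densities and nets.** A convex combination of $d$ independent $\kappa$-bounded variables is $\kappa d$-bounded, since some weight is at least $1/d$. For $w\le1$, the usual volume argument gives a $w$-net of $\Delta$ in $\ell_1$ with at most $(5/w)^{d-1}$ points.

**Fact B.1.** *If $Y\in[0,1]$, then $\Pr[Y\ge\mathbb EY-\beta]\ge\beta$ for $\beta\in(0,1]$.*

This is trivial if $\mathbb EY\le\beta$. Otherwise it follows from $\mathbb EY\le\Pr[Y\ge\mathbb EY-\beta]+\mathbb EY-\beta$.

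**Fact B.2** (van der Vaart & Wellner, 1996, Theorem 2.14.2). *Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that, for each $s$, it is covered by $\mathcal N(s)$ brackets $\{f:f_-\le f\le f_+\}$ with $\|f_+-f_-\|_{L_2}\le s$. Then the expected supremum over $\mathcal F$ of the absolute difference between empirical and true means is*

$$O\Big(m^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(s)}\,ds\Big).$$

We also use the inequalities of Hoeffding, Azuma and McDiarmid, and the variational inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f$.

## C. Omitted Proofs

### C.1. Proofs in Section 3.1

*Proof of Theorem 3.2.* Fix $s\in(0,1]$, and take the cover for $\theta=s^2/k$. It has at most $J=\lfloor(Lk/s^2)^q\rfloor$ cells, and $J\ge k$.

Fix a multiset of $k$ cells. If $I$ splits none of them, all portfolios with one parameter in each cell have the same performance. Let both ends of a bracket equal this value on such instances, and let them be $0$ and $1$ on all others. The bracket has $L_2$ size at most $\sqrt{k\theta}=s$.

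There are at most $\binom{J+k-1}{k}\le(2eJ/k)^k$ multisets. Thus

$$\log\mathcal N(s)\le k\log(2e)+kq\log L+k(q-1)\log k+2kq\log(1/s).$$

Fact B.2 bounds the expected supremum, and McDiarmid's inequality adds $O(\sqrt{\log(1/\delta)/m})$. ∎

A function *crosses* a set if its sign is not constant there.

**Lemma C.1.** *For every distribution on affine functions and every $\beta\in(0,1]$, the simplex can be covered by $(2d/\beta)^{O(d)}$ sets, each crossed with probability at most $\beta$.*

*Proof.* Sample $n_0=\lceil(10d/\beta)^3\rceil$ functions and add the $d$ coordinate functions. Put $n_1=n_0+d$. Their signs partition $\Delta$ into $n_1^{O(d)}$ relatively open polytopes, called faces. For each face $F$, choose a vertex $\mathsf v(F)$ of its closure.

A point in a face $F$ of positive dimension lies strictly between $\mathsf v(F)$ and a point of a face in the boundary of $F$. By induction, $\Delta$ is covered by the sets

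$$\operatorname{relint}\operatorname{conv}\{\mathsf v(F_0),\dots,\mathsf v(F_l)\}$$

that meet $F_0$, where each $F_{i+1}$ lies in the boundary of $F_i$. Such a set is relatively open, convex and contained in $\overline{F_0}$. Since it meets $F_0$, it is contained in $F_0$. So no sampled function crosses it.

Given $F_i$, the face $F_{i+1}$ is determined by $\dim F_i-\dim F_{i+1}$ functions that vanish on it. These differences sum to at most $d-1$. Hence there are $n_1^{O(d)}$ sets.

Each set is determined by at most $d$ vertices, and each vertex is the unique common zero of $d-1$ functions. So the set is determined by a tuple of $d(d-1)$ indices. Fix a tuple and condition on its functions. If the resulting set has crossing probability above $\beta$, then the other samples all fail to cross it with probability at most $e^{-\beta(n_0-d^2)}$. Since $n_1^{d^2}e^{-\beta(n_0-d^2)}<1$, some sample yields the required cover. ∎

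*Proof of Lemma 3.3.* (a) Let $\mu(X)$ be the expected number of breakpoints in $X$, so $\mu(\mathbb R)\le\mathbb E[t]-1$. For each integer $j\ge1$ with $j\theta<\mu(\mathbb R)$, put $z_j=\inf\{z:\mu((-\infty,z])\ge j\theta\}$. Use the singletons $\{z_j\}$ and the complementary open intervals as cells. Singletons are never split, and each interval has $\mu$-measure at most $\theta$. There are at most $2\mathbb E[t]/\theta$ cells.

(b) Use the balls of radius $\theta/\Gamma$ around a net.

(c) Take the families for $\theta/2$, and pad each to $H=\lfloor(2\Gamma/\theta)^2\rfloor$ members. Apply Lemma C.1 with $\beta=\theta/(2H)$ to a uniform member of the family of a random $\tilde I$. A given cell is crossed by some member with probability at most $H\beta=\theta/2$. Otherwise it is split with conditional probability at most $\theta/2$. The number of cells is $(2d\Gamma/\theta)^{O(d)}$. ∎

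### C.2. Proof of Theorem 3.5

Put $\epsilon=\varepsilon/9$, $\delta'=\delta/4$, $\eta=\epsilon/\Lambda$ and $R=\lceil\epsilon^{-1}\ln(1/\delta')\rceil$. For $\rho\in\Delta$, let $\Delta_\rho=(1-\eta)\rho+\eta\Delta$. This subset of $\Delta$ has relative volume $\eta^{d-1}$.

Fix $P_*=(\rho_1^*,\dots,\rho_k^*)$ with $U(P_*)\ge\mathrm{OPT}-\epsilon$. For uniform $v\in\Delta$, the $i$-th weight of $P_*^{\eta,v}$ is uniform on $\Delta_{\rho_i^*}$, and

$$\mathbb E_v\,U(P_*^{\eta,v})\ge\mathrm{OPT}-2\epsilon.\tag{1}$$

**Part (a).** Let $M=\lceil\eta^{1-d}\ln(1/\epsilon)\rceil$. A *run* starts from $S=\emptyset$ and has $k$ rounds. Each round draws a fresh pool of $M$ uniform weights and adds the one that increases $\hat U$ the most. The learner makes $R$ independent runs and returns the result with the largest $\hat U$.

Condition on the training sample, and let $V=\mathbb E_v\hat U(P_*^{\eta,v})$. For every $S$, monotonicity and submodularity, averaged over $v$, give

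$$V\le\hat U(S)+\sum_{i=1}^k\ \mathbb E_{\rho\sim\mathrm{Unif}(\Delta_{\rho_i^*})}\big[\hat U(S\cup\{\rho\})-\hat U(S)\big].$$

Only the marginal laws of the shifted weights appear on the right. Some term $i$ is at least $(V-\hat U(S))_+/k$.

The next pool meets $\Delta_{\rho_i^*}$ with probability at least $1-\epsilon$, and its first point there is uniform. The expected gain of the round is therefore at least

$$(1-\epsilon)(V-\hat U(S))_+/k\ \ge\ (V-\epsilon-\hat U(S))/k.$$

By induction, a run has expected empirical value at least $\alpha_k(V-\epsilon)$. By Fact B.1, the best run has $\hat U\ge\alpha_kV-2\epsilon$ with probability at least $1-\delta'$.

The quantity $V$ is an average of $m$ independent $[0,1]$-valued variables. By (1) and Hoeffding's inequality, $V\ge\mathrm{OPT}-3\epsilon$ with probability at least $1-\delta'$.

Finally, the pools are independent of the sample, and they allow at most $RM^k$ outputs. With $m=O(\epsilon^{-2}\log(RM^k/\delta'))$, all these outputs satisfy $|\hat U-U|\le\epsilon$ with probability at least $1-\delta'$. The returned portfolio then has $U\ge\alpha_k\mathrm{OPT}-6\epsilon$. The learner makes $mRkM$ evaluations.

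**Part (b).** For an instance $I$ and uniform $z\in[0,1]^d$, let $X=\{\rho:\mathcal A(\rho,I)\ge z\}$. Then $U(P)=\Pr[P\text{ meets }X]$. For a probability measure $\mu$ on $\Delta$, put

$$F(\mu)=\mathbb E_X\big[1-(1-\mu(X))^k\big].$$

This is the expected value of $U$ on $k$ independent draws from $\mu$. Note that $|F(\mu)-F(\nu)|\le k\,\mathbb E_X|\mu(X)-\nu(X)|$.

*Step 1: a good measure.* Let $\mu_*=\frac1k\sum_i\mathrm{Unif}(\Delta_{\rho_i^*})$. By concavity and monotonicity, $1-(1-p)^k\ge\alpha_k\min(1,kp)$. By a union bound, $\min(1,k\mu_*(X))\ge\Pr_v[P_*^{\eta,v}\text{ meets }X]$. So (1) gives

$$F(\mu_*)\ge\alpha_k\mathrm{OPT}-2\epsilon.$$

*Step 2: finitely many experts.* Let $\mathcal G$ be a net of radius $w=\eta\epsilon/(kd)$. If $\|\rho-\rho'\|_1\le w$, then $\Delta_\rho\cap\Delta_{\rho'}$ is a copy of $\Delta$ scaled by at least $\eta-w/2$. The two uniform measures are thus within total variation distance $dw/\eta=\epsilon/k$. Rounding each $\rho_i^*$ to $\mathcal G$ lowers $F$ by at most $\epsilon$.

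For each $g\in\mathcal G$, let $\nu_g$ be the empirical measure of $n=\lceil(k/(\epsilon\delta'))^2\rceil$ uniform points of $\Delta_g$. The *experts* are the $|\mathcal G|^k$ measures $\frac1k\sum_i\nu_{g_i}$.

For the rounded tuple, replacing the uniform measures by empirical ones changes $F$ by at most $k/\sqrt n$ in expected absolute value. By Markov's inequality, with probability at least $1-\delta'$ its expert $\nu_*$ satisfies

$$F(\nu_*)\ge\alpha_k\mathrm{OPT}-4\epsilon.$$

*Step 3: aggregation.* Draw independent copies $X_1,\dots,X_m$ of $X$, using one instance for each. Let $\ell_s(\nu)=(1-\nu(X_s))^k$. At time $s$, let $\bar\nu_s$ be the average of the experts with weights proportional to $\exp(-\frac12\sum_{s'<s}\ell_{s'}(\nu))$. This takes $n|\mathcal G|$ evaluations per instance.

For $f(p)=(1-p)^k$ and $k\ge2$, we have on $[0,1]$

$$f''=k(k-1)(1-p)^{k-2}\ \ge\ \tfrac12k^2(1-p)^{2k-2}=\tfrac12(f')^2.$$

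Hence $e^{-f/2}$ is concave. By Jensen's inequality, step $s$ multiplies the total weight by at most $e^{-\ell_s(\bar\nu_s)/2}$. Comparing the final total with the weight of $\nu_*$ yields

$$\sum_s\ell_s(\bar\nu_s)\le\sum_s\ell_s(\nu_*)+2k\ln|\mathcal G|.$$

Given the past, $\ell_s(\bar\nu_s)-\ell_s(\nu_*)$ lies in $[-1,1]$ and has mean $F(\nu_*)-F(\bar\nu_s)$. By Azuma's inequality, with probability at least $1-\delta'$,

$$\bar F:=\frac1m\sum_sF(\bar\nu_s)\ge F(\nu_*)-\frac{2k\ln|\mathcal G|}{m}-\sqrt{\frac{2\ln(1/\delta')}{m}}.$$

For the stated sample size, each error term is at most $\epsilon$.

*Step 4: rounding.* Form a candidate by choosing $s$ uniformly and drawing $k$ independent weights from $\bar\nu_s$. Its expected value is $\bar F$. By Fact B.1, one of $R$ independent candidates has $U\ge\bar F-\epsilon$ with probability at least $1-\delta'$.

Using $O(\epsilon^{-2}\log(R/\delta'))$ fresh instances, estimate all candidates within $\epsilon$ with probability $1-\delta'$, and return the best. Its value is at least $\bar F-3\epsilon\ge\alpha_k\mathrm{OPT}-9\epsilon$. ∎

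### C.3. Proof of Lemma 4.1

Condition on $\tilde I$, and fix $P,\eta,v$. Put $M=(1-\eta)\mathrm{Id}+\eta v\mathbf 1^{\mathsf T}$. Then $M\rho=(1-\eta)\rho+\eta v$ for all $\rho\in\Delta$. We compare the portfolio $P^{\eta,v}$ on $C$ with the portfolio $P$ on $CM$.

*The volumes are close.* In both cases the solver receives the inputs $CM\rho_i$, so it returns the same solutions $x_i$. Apart from the common offset, the outputs are $y_i=C^{\mathsf T}x_i$ and $M^{\mathsf T}y_i$. We have

$$\|M^{\mathsf T}y_i-y_i\|_\infty\le2\eta\|y_i\|_\infty\le2\eta B\max_{a,j}|C_{aj}|.$$

The maximum has expectation at most $2Nd$. The expected volumes therefore differ by at most $4Nd^2B\eta$.

*The laws of $C$ and $CM$ are close.* Let $p=\prod_jp_j$ be the density of one row $y$. If $a_j\in[-1,1]$ is a mode of $p_j$, unimodality gives $\int|p_j'|\le2\kappa$ and $\int|y_j-a_j||p_j'|=1$, where $p_j'$ is read as a measure. Thus

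$$\int|p_j'|\le2\kappa,\qquad\int|y_j||p_j'|\le3\kappa,\qquad\int|y_j|\,p_j\le2.$$

Convolution with a Gaussian of vanishing variance preserves these bounds up to $o(1)$ and converges in $L_1$. We may therefore assume that $p$ is smooth. The bounds imply $\int|y_l||\partial_jp|\le4\kappa$ for all $j,l$.

Consider the vector field $Z(y)=\langle v,y\rangle\mathbf 1-y$. Its divergence is $1-d$, and its flow is

$$\Phi_\tau(y)=e^{-\tau}y+(1-e^{-\tau})\langle v,y\rangle\mathbf 1.$$

For $\tau=-\ln(1-\eta)\le2\eta$, we have $\Phi_\tau=M^{\mathsf T}$. Since $|Z_j(y)|\le|y_j|+\sum_lv_l|y_l|$,

$$\|\operatorname{div}(pZ)\|_1\le d+8\kappa d\le9\kappa d.$$

The derivative in $s$ of $p(\Phi_sy)\det\Phi_s$ is $\operatorname{div}(pZ)(\Phi_sy)\det\Phi_s$. Integrating over $y$ and $s\in[0,\tau]$ gives

$$\int\big|p(\Phi_\tau y)\det\Phi_\tau-p(y)\big|\,dy\le9\kappa d\,\tau.$$

The left side is twice the total variation distance between the laws of $y$ and $M^{\mathsf T}y$. Summing over the $N$ independent rows, the distance between the laws of $C$ and $CM$ is at most $9Nd\kappa\eta$.

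Since $u\in[0,1]$, the two comparisons give

$$|U(P^{\eta,v})-U(P)|\le(4Nd^2B+9Nd\kappa)\eta\le13Nd^2B\kappa\,\eta.\qquad∎$$

### C.4. Proofs of Proposition 4.3 and Theorem 4.4

Both proofs use the following smoothed instance, with two rows and zero offset. The entry $C_{11}$ and all entries of row 2 are uniform on $[1-1/\kappa,1]$. The other entries of row 1 are uniform on $[0,1/\kappa]$.

The solver reads $y(\rho)=(C\rho)_1\in[0,1]$. It either *accepts* and returns $2e_2$, or it returns $0$. A portfolio has volume one if some weight is accepted, and zero otherwise.

*Proof of Proposition 4.3.* Accept when the fractional part of $y/h$ is below $1/2$. Conditionally on one entry, $y(\rho)$ is uniform on an interval of length at least $1/4$. Hence $|U(\rho)-1/2|\le4h$ for all $\rho$.

On each training instance, $y(\rho)=C_{12}+\rho_1(C_{11}-C_{12})$. The $m$ slopes are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, every sufficiently long segment in their direction meets $(0,1/2)^m$ modulo one, whatever its starting point. As $h\to0$, the probability that some $\rho$ has $\hat U(\rho)=1$ therefore tends to one. ∎

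*Proof of Theorem 4.4.* Let $K=\lceil2k/\varepsilon\rceil$ and $\beta=\varepsilon/(18k\kappa d)$. Choose scales $h_1,\dots,h_J$ such that each $1/(\kappa Kh_j)$ is an integer and $Kh_{j+1}\le\beta h_j$. We fix $J$ and $h_1$ below.

For $h=h_j$, partition the line into *cells* $[ah,(a+1)h)$ and *blocks* $[bKh,(b+1)Kh)$. Give each block an offset $\sigma_b\in\mathbb Z_k$. The solver $(j,\sigma)$ accepts a point $y$ in block $b$ exactly when

$$\lfloor y/h\rfloor\equiv\sigma_b\pmod k.$$

*Every such solver has a good portfolio.* Take the weights $ih\,e_1+(1-ih)e_2$ for $i=0,\dots,k-1$. Their values satisfy $y_i/h=\xi+is$, where $\xi=C_{12}/h$ and $s\in[1-2/\kappa,1]$. The variable $\xi$ is uniform modulo $K$.

If the fractional part of $\xi$ is at least $2k/\kappa$, then $\lfloor y_i/h\rfloor=\lfloor\xi\rfloor+i$. If also $\lfloor\xi\rfloor\bmod K\le K-k$, these $k$ consecutive cells lie in one block, so one of them is accepted. Thus $\mathrm{OPT}\ge1-2k/\kappa-k/K\ge1-\varepsilon$.

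*A fixed portfolio is rarely good.* Choose $j$ and all offsets uniformly and independently. Fix $P$, and let $y_i=y(\rho_i)$. Let $p_j$ be the probability over $C$ that some distance $|y_i-y_{i'}|$ lies in $(\beta h_j,Kh_j)$. These intervals are disjoint, so $\sum_jp_j\le k^2$.

Each $y_i$ is $\kappa d$-bounded. Hence some $y_i$ lies within $\beta h_j$ of a cell boundary with probability at most $6k\kappa d\beta=\varepsilon/3$.

Outside these two events, any two of the $y_i$ lie either in the same cell or in different blocks. Some weight is then accepted with probability at most $\alpha_k$ over $\sigma$. So

$$\mathbb E_\sigma U_{j,\sigma}(P)\le\alpha_k+\varepsilon/3+p_j.$$

Changing $\sigma_b$ changes $U_{j,\sigma}(P)$ by at most $D_b=\sum_i\Pr[y_i\in\text{block }b]$. We have $D_b\le k\kappa dKh_1$ and $\sum_bD_b=k$. Also, at most $3k^2/\varepsilon$ indices have $p_j>\varepsilon/3$. McDiarmid's inequality now gives

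$$\Pr_{j,\sigma}\big[U_{j,\sigma}(P)>\alpha_k+\varepsilon\big]\le\frac{3k^2}{\varepsilon J}+\exp\left(-\frac{2\varepsilon^2}{9k^2\kappa dKh_1}\right).$$

Choose $J$ so large and $h_1$ so small that the right side is at most $\varepsilon2^{-W}$.

*Adaptivity does not help.* The learner's samples and coins are independent of $(j,\sigma)$, so fix them. Each call has two possible answers, which leaves at most $2^W$ possible outputs. By a union bound, the output has value above $\alpha_k+\varepsilon$ with probability at most $\varepsilon$. Averaging yields a single solver $(j,\sigma)$ with the same property. ∎

### C.5. Proof of Theorem 5.1

Condition on $\tilde I$, and fix the center $\rho$ of a ball of radius $w$. Let $Y_1,Y_2,\dots$ be the values $c_\rho(S)$ of the distinct states inspected at $\rho$, in order of first inspection.

The identity of the $a$-th state is determined by $Y_1,\dots,Y_{a-1}$, and this state has not been inspected before. So $Y_a$ is $\kappa d$-bounded given the earlier values. For each ordered pair $a\ne a'$ and each threshold $b$, conditioning on everything before the later of the two states gives

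$$\Pr\big[\text{both states are inspected and }|Y_a-Y_{a'}-b|\le2w\big]\le4w\kappa d.$$

With probability at least $1-4R^3\kappa dw$, none of these events occurs. Inside the ball, each weighted value changes by at most $w$. Every comparison made at $\rho$ then keeps its sign. By induction over the steps, the run and its output are the same throughout the ball. Lemma 3.3(b) and Theorem 3.2 give the sample bound. ∎

### C.6. Proofs of Theorems 4.5 and 5.2

Let $K$ be the largest power of two with $8d^2K^2\le\kappa$. Let $\mathcal G\subset\Delta$ consist of the weights whose first $d-1$ coordinates lie in $\{a/(dK):a=0,\dots,K-1\}$. For large $c_0$, we have $K\ge\kappa^{1/3}$. Then $M=\lfloor K^{d-1}/k\rfloor$ satisfies $\ln M\ge16$ and $\ln M=\Omega(d\log\kappa)$.

**Encoding labels.** For each labeling $\lambda:\mathcal G\to\{0,1\}$, we build a smoothed instance with

$$u(P,I)=\max_i\lambda(\pi(\rho_i)).\tag{2}$$

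Here $\pi:\Delta\to\mathcal G$ is a random map that depends only on the noise, has a law independent of $\lambda$, and fixes every point of $\mathcal G$.

*For Theorem 4.5.* The diagonal entries of $C\in\mathbb R^{d\times d}$ and all entries of row $d$ are uniform on $[1-1/\kappa,1]$. The other entries are uniform on $[0,1/\kappa]$. For $j<d$,

$$|(C\rho)_j-\rho_j|\le1/\kappa<1/(2dK).$$

The solver receives $\omega=\lambda$ and rounds these coordinates to the nearest grid point $\pi(\rho)$. It returns $2e_d$ if the label of that point is one, and $0$ otherwise. With zero offset, this gives (2).

*For Theorem 5.2.* Take a complete binary tree of depth $D=(d-1)\log_2K$ that performs binary search on each coordinate in turn. Its leaves are the points of $\mathcal G$. Each internal node tests whether $\rho_j>\theta$, where $\theta$ is midway between two adjacent grid values.

Put $g=1/(8D)$. Since $D<dK$, we have $1/\kappa<g/(dK)$. The root has nominal value vector $-\frac78\mathbf 1$. The two children at depth $l$ of a node testing $\rho_j>\theta$ have nominal vectors

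$$\big(-\tfrac78+4gl\big)\mathbf 1\pm g(e_j-\theta\mathbf 1).$$

Add independent noise, uniform on $[0,1/\kappa]$, to every coordinate. Give each leaf with label one an extra neighbor whose values are uniform on $[1-1/\kappa,1]$.

For every $\rho$, children are strictly better than their parent. Local search from the root therefore reaches a leaf $\pi(\rho)$ after $D$ steps, and then moves to the extra neighbor if there is one. For $\rho\in\mathcal G$, the nominal gap between siblings is at least $g/(dK)>1/\kappa$, so $\pi(\rho)=\rho$. Leaves have negative values, and extra neighbors have values at least $1/2$. Thus (2) holds with $T=D+1$.

**The distribution.** Fix $k$ disjoint groups of $M$ grid points, and secretly *plant* one uniform point in each. Labels are drawn using parameters $p,a,b$. With probability $1-p$, all labels are zero. Otherwise, choose a uniform group and label its points independently, with mean $b$ for the planted point and mean $a$ for the rest. All remaining labels are zero.

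Given the learner's output $P$, apply a fresh copy of $\pi$ to obtain a set $Y$ of at most $k$ grid points. Let $n_i$ be the number of points of $Y$ in group $i$, and let $Z$ be the number of planted points in $Y$.

In the null experiment, where $b$ is replaced by $a$, the set $Y$ is independent of the planted points. There,

$$\mathbb E[M^Z\mid Y]\le\prod_i(1+n_i)\le e^k.$$

The divergence between the true and null experiments is at most $mp\,\mathrm{kl}(b\|a)$, where $\mathrm{kl}$ is the Bernoulli divergence. By the variational inequality, the true experiment satisfies

$$\mathbb E[Z]\ln M\le mp\,\mathrm{kl}(b\|a)+k.\tag{3}$$

Write $\bar Z$ for the expectation of $Z$ given $P$ and the planted points.

*(i)* Take $p=1$, $a=1/2$ and $b=1/2+2\varepsilon$. Then $\mathrm{OPT}\ge b$ and $\mathrm{kl}(b\|a)\le16\varepsilon^2$. Since $1-2^{-n}\le(1+n)/4$ for all integers $n\ge0$, equation (2) gives $U(P)\le1/2+2\varepsilon\bar Z/k$. Success therefore forces $\bar Z\ge k/2$.

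*(ii)* Take $p=8\varepsilon$, $a=1/8$ and $b=1$. Then $\mathrm{OPT}\ge p$ and $\mathrm{kl}(b\|a)=\ln8$. A union bound gives $U(P)\le p(1/8+\bar Z/k)$. Success implies $U(P)\ge3p/8$, which forces $\bar Z\ge k/4$.

In both cases $\mathbb E[Z]\ge k/8$. By (3), $mp\,\mathrm{kl}(b\|a)\ge(k\ln M)/16$, and both bounds follow. ∎

### C.7. Proof of Theorem 6.1

Condition on $\tilde I$. Let $Q[c]$ be the set of maximizers of $c$, which may be empty. A fixed $c\ne0$ is almost surely outside the span of any $n-1$ rows of $\tilde A$. By complementary slackness, $Q[c]$ is then empty or a single vertex. Put $\Gamma_0=2t+2+\kappa\sqrt r$.

**Claim C.2.** *If nonzero vectors $c,c'$ form an angle $\varphi\le1$, then $\Pr[Q[c]\ne Q[c']]\le\Gamma_0\sqrt\varphi$.*

*Proof.* We may assume that $c,c'$ are unit vectors and that $\varphi>0$. Let $G$ be the rotation in their plane with $Gc=c'$, and put $J=\lfloor\varphi^{-1/2}\rfloor$. For $0\le j<J$, let $E_j$ be the event $Q[G^jc]\ne Q[G^{j+1}c]$.

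These directions lie on an arc of angle at most one. The bounded objectives form a subarc, and so do the objectives for which any given vertex is the unique optimum. The number of events that occur is thus at most one more than the number of such vertices. Hence $\sum_j\Pr[E_j]\le t+1$.

The substitution $x=G^jy$ turns $E_j$ into the event $E_0$ for the matrix $\tilde AG^j$. This matrix is Gaussian with the same covariance as $\tilde A$. Its mean differs from $A$ by at most $\sqrt r\,J\varphi$ in Frobenius norm. The two laws are therefore within total variation distance $\kappa\sqrt r\,J\varphi$. Averaging over $j$ gives

$$\Pr[E_0]\le(t+1)/J+\kappa\sqrt r\,J\varphi\le\Gamma_0\sqrt\varphi.\qquad∎$$

We now verify the hypothesis of Lemma 3.3(c). Given $\theta$, let $K=\lceil8n^3\Gamma_0^2/\theta^2\rceil$. Take the $n^2(2K+1)$ affine functions

$$(C\rho)_a-(j/K)(C\rho)_b,\qquad 1\le a,b\le n,\quad j=-K,\dots,K.$$

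Let $X$ be a set on which all their signs are constant. The signs for $j=0,\pm K$ fix the sign of each coordinate of $C\rho$ and the order of their absolute values. If $C\rho=0$ on $X$, the output is constant there.

Otherwise, each coordinate of $C\rho/\|C\rho\|_\infty$ varies by at most $1/K$ on $X$. Let $c$ be one of these normalized vectors. All of them lie in the convex hull of the $2n$ vectors $c\pm(n/K)e_a$, each of which forms an angle at most $2n/K$ with $c$.

By Claim C.2, all $2n$ vectors have the same maximizers as $c$, except with probability $2n\Gamma_0\sqrt{2n/K}\le\theta$. Suppose they do. If $Q$ is empty or one of the $d$ objectives is unbounded, the output is constant by definition. Otherwise $Q[c]$ is almost surely a single vertex, and this vertex is the unique optimum for every convex combination of the $2n$ vectors. In both cases $X$ is not split.

So Lemma 3.3(c) applies with $\Gamma=\mathrm{poly}(n,r,\kappa,t)$, and Theorem 3.2 completes the proof. ∎

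### C.8. Proof of Theorem 6.2

Assume $|\mathsf A|\ge2$, since otherwise the output is constant. Condition on $\tilde I$, and fix the center $\rho$ of a ball of radius $w$. Let $V^{s,a}$ be the optimal value function for $R_\rho$ when action $a$ is forbidden at state $s$. Put

$$G(s,a)=R_\rho(s,a)+\gamma\sum_{s'}\Pr[s'\mid s,a]\,V^{s,a}(s')-V^{s,a}(s).$$

The function $V^{s,a}$ is independent of the rewards at $(s,a)$, so $G(s,a)$ is $\kappa d$-bounded. With probability at least $1-\Gamma w$, every pair satisfies $|G(s,a)|>2w/(1-\gamma)$. Assume this event.

Let $\pi$ be a deterministic optimal policy at $\rho$. For $a\ne\pi(s)$, we have $V^{s,a}=V^\pi$. Hence $G(s,a)$ is the advantage of $a$ with respect to $\pi$. It is nonpositive, and therefore below $-2w/(1-\gamma)$.

Inside the ball, rewards change by at most $w$, and $V^\pi$ changes by at most $w/(1-\gamma)$. Each advantage thus changes by at most

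$$w+(1+\gamma)\frac{w}{1-\gamma}=\frac{2w}{1-\gamma},$$

and it stays negative. So $\pi$ is the unique optimal policy throughout the ball, and the ball is not split. Lemma 3.3(b) and Theorem 3.2 give the sample bound. ∎
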